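# Combinatorial Multi-armed Bandits: Exact Arm Selection with $O(1/\gamma+K\log m)$ Group Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of a black-box reward are needed to select the best $K$ of $m$ arms. Suppose that the reward lies in $[0,1]$ and increases by at least $\gamma$ whenever an optimal arm replaces a sub-optimal one. Existing group-testing oracles use $O(\gamma^{-2}\log m)$ evaluations, need a lower bound on $\gamma$, and can err. For rewards that are monotone in the set of arms, we give an oracle that never errs, does not know $\gamma$, and uses $O(1/\gamma+K\log(2m/K))$ evaluations in expectation. The dependence on the margin is thus linear and is no longer multiplied by $\log m$. We prove that the first term is optimal until it reaches $m$, and that the second is optimal up to a factor $\log(K+1)$. Without monotonicity, we prove that $\Omega(\gamma^{-2}\log m)$ evaluations are necessary for $\gamma\ge m^{-1/14}$, even if they are adaptive and exact. Finally, when the margins at the true means are comparable to the reward gaps, we obtain regret $O(m\log(mT)/\Delta_{\min})$ with $O(\gamma^{-1}\log m)$ evaluations *in total*, for every horizon $T$.

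## 1 Introduction

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, a learner repeatedly plays a set of base arms, called a super-arm, and sees the outcome of each arm in it [3, 4, 5]. Standard algorithms, including combinatorial Thompson sampling (CTS), pass a parameter vector to an oracle and play the super-arm that it returns.

**Oracle complexity.** If the reward is a black box, the oracle has to be built from reward evaluations. Mukherjee et al. [1] asked whether their number can be logarithmic in the number $m$ of base arms. They considered rewards that are monotone in the set, bounded by $M$, and *separable*: exchanging a sub-optimal arm for an optimal one always increases the reward. For such rewards, evaluating the $m$ singletons is an exact oracle.

**Group testing.** To go below $m$, they adapted a feature-selection method of Zhou et al. [2], which evaluates random pools of arms and ranks each arm by the total score of its pools. If each exchange gains at least $\gamma$, then $O(\lambda^2\log(m/\delta))$ pools give error probability $\delta$, where
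$$\lambda:=M/\gamma .$$
This improves on singleton tests only when $\lambda\ll\sqrt m$. Moreover, the margin at a posterior sample is unknown. For that reason, [1] quantizes the reward and assumes that the distribution of the minimum gap is known. We know of no earlier lower bound that determines the right dependence on the margin.

**Contributions.** The table gives the number of evaluations needed to find the optimal super-arm with error probability at most $1/3$. The parameter ranges are stated in Section 4.

| Separable reward | Upper bound | Lower bound |
|---|---|---|
| Monotone | $O\big(\min\{m,\lambda\}+K\log\frac{2m}K\big)$ (Theorem 1) | $\Omega\big(\min\{m,\lambda\}+\frac{K\log(m/K)}{\log(K+1)}\big)$ (Theorem 2) |
| Not necessarily monotone | $O(\lambda^2\log m)$ [1, 2] | $\Omega(\lambda^2\log m)$ (Theorem 3) |

Our main result is Theorem 1. It shows that arm selection costs no more than classical adaptive group testing, plus an additive $O(\lambda)$. The oracle is always correct and needs no tuning, so it can be placed inside CTS without changing the regret. Theorem 3 shows that monotonicity, which the decoder of [1, 2] does not use, is what makes the improvement possible. Theorem 4 gives a bandit algorithm whose total number of evaluations is logarithmic in $m$ and independent of the horizon.

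**Related works.** Kim et al. [6] reduce the number of calls to an optimization oracle to $O(m\log\log T)$. Structural queries and running time for matroid bandits are studied in [7, 8]. These works do not address the cost of implementing the oracle from black-box evaluations. In classical and generalized group testing [9, 10], the law of a test depends only on the number of defective items in it. Here, the sub-optimal arms also affect the test, in an unknown and nonlinear way.

We use several known ideas. Searching a binary tree of pools is standard in group testing [9] and in the search for heavy hitters [11]. Lemma 2 follows the method of Keevash, Lifshitz, Long and Minzer [12], who obtain sharp thresholds from noise sensitivity for families that no small set of coordinates can boost. We need an elementary single-coordinate version, which we prove in full. Algorithm 2 uses the accept/reject scheme of [13], applied to nonlinear rewards in [14]. The random projection in Theorem 3 resembles locality-sensitive hashing [15].

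## 2 Combinatorial Bandits

**Setting.** Arm $i\in[m]$ produces independent Bernoulli outcomes with unknown mean $\mu_i$. Fix $1\le K<m$. In round $t$, the learner plays a $K$-subset $S(t)$ and observes the outcomes of its arms. It earns a reward with mean $r(S(t);\mu)$, which, as in [4], it does not observe. The regret is
$$\mathfrak R(T):=\sum_{t=1}^T\mathbb E\Big[\max_{|S|=K}r(S;\mu)-r(S(t);\mu)\Big].$$
Let $\Delta_{\min}$ be the smallest positive gap of a super-arm. An *evaluation* returns $r(S;\theta)$ exactly, for a chosen $S\subseteq[m]$ and $\theta\in[0,1]^m$. As with the tests in [1, 2], the set $S$ may have more than $K$ elements. We write $S+i$ for $S\cup\{i\}$.

A set function $f:2^{[m]}\to\mathbb R$ is *separable with margin $\gamma>0$* if there is a $K$-set $S^\star$ such that
$$f(S+s)-f(S+u)\ge\gamma\qquad\text{for all }s\in S^\star,\ u\notin S^\star,\ S\subseteq[m]\setminus\{s,u\}.\tag{1}$$
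Repeated exchanges show that $S^\star$ is the unique best $K$-set. We call its members optimal. There are finitely many inequalities in (1), so the strict separability of [1] gives some positive margin whenever the optimum is unique.

**Assumptions.** Apart from separability, the oracle needs only the following.

**Assumption 1 (Monotone bounded reward).** For every $\theta$, the function $f=r(\cdot\,;\theta)$ satisfies $0\le f(S)\le f(S')\le M$ whenever $S\subseteq S'\subseteq[m]$.

The regret bounds also use the usual smoothness condition.

**Assumption 2 (Lipschitz continuity).** $|r(S;\theta)-r(S;\theta')|\le B\sum_{i\in S}|\theta_i-\theta_i'|$ for all $S,\theta,\theta'$, where $B>0$.

Now suppose that $r(\cdot\,;\mu)$ is separable, with optimal set $S^\star$. For $s\in S^\star$ and $u\notin S^\star$, define
$$\Delta_{su}:=\max_{S\subseteq[m]\setminus\{s,u\},\ |S|=K-1}\big[r(S+s;\mu)-r(S+u;\mu)\big],\qquad \Delta_u:=\min_{s\in S^\star}\Delta_{su}.$$
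Taking $S=S^\star\setminus\{s\}$ shows that $\Delta_u\ge\Delta_{\min}$.

**Assumption 3 (Comparable margins).** The function $r(\cdot\,;\mu)$ is separable, and there is an unknown $\beta\in(0,1]$ such that
$$r(S+s;\theta)-r(S+u;\theta)\ge\beta\Delta_{su}$$
for all $s\in S^\star$, $u\notin S^\star$, $S\subseteq[m]\setminus\{s,u\}$, and all $\theta$ with $\theta_s=\mu_s$ and $\theta_u=\mu_u$.

Assumption 3 is not made in [1], and among our upper bounds only Theorem 4 uses it. It holds, for example, for $r(S;\theta)=\varphi\big(\sum_{i\in S}g_i(\theta_i)\big)$ with $\beta\le\varphi'\le1$ and a unique optimum. The functions $g_i$ need not be monotone.

## 3 Algorithm: Group Testing in a Random Context

Our tests add a pool of candidate arms to a fixed random set, which we call the *context*. All arms tested in one context can be compared with each other by (1). The randomness of the context limits the gain that a pool of sub-optimal arms can produce.

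### 3.1 Contexts and Search

**Contexts.** Given a ground set $V\subseteq[m]$, draw $t$ uniformly from $[0,1/3]$. Independently, draw $x_i$ uniformly from $[0,1)$ for each $i\in V$. The three contexts are
$$S_c:=\{i\in V:\ c/3\le x_i<c/3+t\},\qquad c=0,1,2.$$
They are disjoint, so **every pair of arms avoids at least one context**.

**Pools.** Given a context $S$, assign an independent sequence of fair bits to each arm of $V\setminus S$. The pool with address $w\in\{0,1\}^d$ consists of the arms whose sequences start with $w$. The *pool tree* has root $V\setminus S$. A node with at least two arms has as children its nonempty pools at the next depth. Singletons are leaves. The *score* of a pool $A$ is $f(S\cup A)$.

**Search.** Keep a queue that initially contains the root, unless the root is empty. One *step* removes a pool of highest score. If it is a singleton, its arm is *listed*. Otherwise its children are evaluated and inserted. A step costs at most two evaluations and does nothing if the queue is empty. Every unlisted arm of $V\setminus S$ belongs to a pool in the queue.

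### 3.2 Exact Arm Selection

> **Algorithm 1: Oracle$(f,K)$**
>
> For $n=1,2,4,\dots$:
> 1. If $n\ge m$, evaluate all singletons and return the best $K$.
> 2. Draw three fresh contexts in $[m]$, and run $n$ search steps in each. Let $L$ be the set of all listed arms. If $|L|<K$, go to the next $n$.
> 3. Evaluate $f(\{i\})$ for each $i\in L$. Let $C$ consist of the best $K$ of these arms, and let $\pi$ be a worst arm of $C$.
> 4. Return $C$ if, in each context $S$ with $\pi\notin S$, every pool in the queue has score at most $f(S+\pi)$.

### 3.3 Phased Arm Selection

The second algorithm evaluates the reward only at the ends of phases. It knows $M$, $B$ and $T$, but not $\beta$ or the gaps.

> **Algorithm 2: Phased group testing**
>
> Start with accepted set $F=\emptyset$ and undecided set $V=[m]$. Write $K'=K-|F|$. For $k=1,2,\dots$, as long as $0<K'<|V|$ and rounds remain:
> 1. Put $\varepsilon_k=M2^{-k}$ and $n_k=\lceil B^2\varepsilon_k^{-2}\ln(2mT)\rceil$.
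> 2. For $\lceil n_k|V|/K'\rceil$ rounds, play $F$ together with the next $K'$ arms of $V$ in cyclic order. For $i\in V$, let $\hat\mu_i$ average its first $n_k$ outcomes in this phase. On subsets of $V$, put $f=r(\cdot\,;\hat\mu)$.
> 3. Draw three contexts in $V$. In each context $S$, search until all queued scores are at most $f(S)+\varepsilon_k$. For $i\in V\setminus S$, put $v_i^S=f(S+i)$ if that search listed $i$, and $v_i^S=f(S)$ otherwise.
> 4. Say that $i$ *beats* $j$ if $v_i^S>v_j^S+3\varepsilon_k$ in some context that avoids both. Simultaneously, move to $F$ the arms that beat at least $|V|-K'$ arms, and discard the other arms that are beaten by at least $K'$ arms.
>
> Afterwards, play $F$ if $K'=0$, play $F\cup V$ if $K'=|V|$, and otherwise play any super-arm.

## 4 Main Results: Efficiency and Regret

**Efficiency.** A *$p$-sample* of a set contains each element independently with probability $p$. The first lemma says that a small sample adds little to a random context.

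**Lemma 1.** *Let $g:2^V\to[0,M]$ be monotone, let $S$ be one of the three contexts, and let $A$ be a $p$-sample of $V\setminus S$. Then $\mathbb E[g(S\cup A)-g(S)]\le3Mp$.*

By this lemma, in expectation $O(\lambda)$ pools at each depth have a gain of $\gamma$ or more. Summing over depths would give $O(\lambda\log m)$. To remove the logarithm, we show that the number of misleading pools decays geometrically with the depth. The number of pools doubles at each level, so the probability of being misleading must fall by a factor larger than two.

**Lemma 2.** *Let $\mathcal U$ be an upward-closed family on a nonempty finite set, and let $A_p$ denote a $p$-sample, where $0<p\le 1$. If $\mathbb P(A_p+j\in\mathcal U)\le1/300$ for every element $j$, then*
$$\mathbb P(A_{p/2}\in\mathcal U)\le\tfrac13\,\mathbb P(A_p\in\mathcal U).$$

**Theorem 1 (Exact oracle).** *Let $f:2^{[m]}\to[0,M]$ be monotone and separable with margin $\gamma$. Algorithm 1 always returns $S^\star$. It never uses more than $O(m)$ evaluations, and its expected number of evaluations is*
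$$O\Big(\frac M\gamma+K\log\frac{2m}K\Big).$$

*Proof overview.* We apply Lemma 1 to $f^+(S)=\max_{u\notin S^\star}f(S+u)$. It shows that, in most contexts, a small sample of sub-optimal arms rarely matches the score of an optimal arm, *even after the best possible sub-optimal arm is added to it*. This is the hypothesis of Lemma 2. The details are in Appendix B.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that for almost every $\theta$ the function $r(\cdot\,;\theta)$ is separable with some margin $\gamma(\theta)$. Then CTS with Beta posteriors and Algorithm 1 has the same law as CTS with an exact oracle. Given the posterior sample $\theta(t)$, round $t$ uses $O\big(\min\{m,M/\gamma(\theta(t))\}+K\log(2m/K)\big)$ evaluations in expectation.*

Indeed, $\theta(t)$ has a density, so Theorem 1 applies almost surely in every round. The regret bounds of [4, 5] therefore carry over unchanged, with no quantization and no knowledge of the gaps.

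**Lower bounds.** A *selector* for a class of separable functions is an adaptive randomized algorithm that returns $S^\star$ with probability at least $2/3$ on every member of the class. It may know $K$, $M$ and $\gamma$. Its *cost* is its largest expected number of evaluations over the class.

**Theorem 2 (Monotone rewards).** *Let $m\ge2K$ and $\lambda\ge10K$. Every selector for monotone functions into $[0,M]$ with margin $\gamma$ has cost*
$$\Omega\Big(\min\{m,\lambda\}+\frac{K\log(m/K)}{\log(K+1)}\Big).$$
*This holds even for additive functions.*

The condition on $\lambda$ is mild, since (1) forces $\lambda\ge K$ when $m\ge2K$. Theorems 1 and 2 match up to constants whenever $K$ is bounded or $\lambda\ge K\log(m/K)$.

**Theorem 3 (Non-monotone rewards).** *Let $m$ be sufficiently large and $4K\le\lambda\le m^{1/14}$. Every selector for all functions into $[0,M]$ with margin $\gamma$ has cost $\Omega(\lambda^2\log m)$.*

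*Proof overview.* Adding independent noise of order $M$ to the value of each set would destroy separability. We construct a fixed perturbation that changes slowly under exchanges, but acts like independent noise on the sets that an adaptive algorithm examines. On average, an exact evaluation then carries only $O(\lambda^{-2})$ information about the hidden arm. The details are in Appendix D.

**Regret analysis.** Under Assumption 3, put $\gamma:=\beta\min_{u\notin S^\star}\Delta_u$, so that $\gamma\ge\beta\Delta_{\min}$.

**Theorem 4 (Achievable regret).** *Under Assumptions 1–3, Algorithm 2 satisfies*
$$\mathfrak R(T)\le\frac{576B^2}{\beta^2}\sum_{u\notin S^\star}\frac{\ln(2mT)}{\Delta_u}+\frac{48mM}{\beta}+M.$$
*Its expected total number of evaluations is $O\big((M/\gamma)\log m\big)$, for every $T$.*

For fixed $B$ and $\beta$, the leading term is $O(m\log(mT)/\Delta_{\min})$. No term is exponential in $K$, in contrast to the bounds in [1, 4].

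In the range of Theorem 2 with $\lambda\le m$, the evaluation count is optimal up to the factor $\log m$. To see this, regard an additive function as a reward that does not depend on $\theta$. It satisfies Assumption 3 with $\beta=1$. If a policy has regret at most $\gamma T/6$ on all such instances, then its most frequently played super-arm is optimal with probability at least $2/3$. The policy therefore yields a selector.

### Conclusions

For monotone separable rewards, the margin and the number of arms contribute additively to the cost of arm selection. Without monotonicity, they contribute multiplicatively and the dependence on the margin is quadratic. Three gaps remain: the factor $\log(K+1)$ in Theorem 2, the range $\lambda>m^{1/14}$ in Theorem 3, and the factor $\log m$ in Theorem 4. We have not optimized the constants.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $G(x)$ be the expectation of $g$ on a $\min\{x,1\}$-sample of $V$. It is nondecreasing and takes values in $[0,M]$. Given $t$, the context is a $t$-sample and $S\cup A$ is a $(t+p-tp)$-sample. Hence
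$$\mathbb E[g(S\cup A)-g(S)]\le3\int_0^{1/3}[G(t+p)-G(t)]\,dt=3\Big(\int_{1/3}^{1/3+p}G-\int_0^pG\Big)\le3Mp.\qquad\square$$

**Proof of Lemma 2.** Put $q=p/2$, $b=1/300$, $h=\mathbf 1_{\mathcal U}$ and $\alpha=\mathbb P(A_q\in\mathcal U)$. Upward closure gives $\alpha\le\mathbb P(A_q+j\in\mathcal U)\le b$ for every $j$. We may assume $\alpha>0$.

Given $A_p$, let $A'$ and $A''$ be independent $\frac12$-samples of it. Each is a $q$-sample of the ground set. The variable $\mathbb E[h(A')\mid A_p]$ has mean $\alpha$ and vanishes unless $A_p\in\mathcal U$. By Cauchy–Schwarz,
$$\alpha^2\le\mathbb P(A_p\in\mathcal U)\;\mathbb E[h(A')h(A'')].\tag{2}$$

Identify a $q$-sample with its indicator vector $x$. Expand $h$ in the orthonormal basis $\prod_{j\in J}(x_j-q)/\sqrt{q(1-q)}$, with coefficients $\hat h(J)$. The pairs $(x_j',x_j'')$ are independent across $j$, and each has correlation
$$\rho=\frac{q/2-q^2}{q(1-q)}\in[0,\tfrac12].$$
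Write $\sigma^2=\sum_j\hat h(\{j\})^2$. Since $\sum_J\hat h(J)^2=\alpha$,
$$\mathbb E[h(A')h(A'')]=\sum_J\rho^{|J|}\hat h(J)^2\le\alpha^2+\frac{\sigma^2}2+\frac\alpha4.\tag{3}$$

The degree-one part of $h$ is $\Lambda=\sum_jI_j(x_j-q)$, where
$$I_j=\mathbb P(A_q+j\in\mathcal U)-\mathbb P(A_q\setminus\{j\}\in\mathcal U)\in[0,b].$$
Its summands are independent, centered and bounded by $b$ in absolute value. Thus $\mathbb E\Lambda^4\le3\sigma^4+b^2\sigma^2$. Hölder's inequality gives
$$\sigma^8=(\mathbb E[h\Lambda])^4\le\alpha^3\max\{6\sigma^4,\,2b^2\sigma^2\}.$$
It follows that $\sigma^2\le\alpha\max\{\sqrt{6\alpha},(2b^2)^{1/3}\}\le0.142\,\alpha$. The right side of (3) is then at most $(1/300+0.071+0.25)\alpha<\alpha/3$. Substituting this in (2) proves the lemma. $\square$

## Appendix B: Proof of Theorem 1

**Correctness.** By (1) with $S=\emptyset$, every optimal singleton has a larger value than every sub-optimal one. So step 1 is correct.

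Suppose that $C\ne S^\star$ in step 3. Then $C$ contains a sub-optimal arm. Consequently $\pi$ is sub-optimal, and every optimal arm of $L$ lies in $C$. Some optimal arm $s$ is therefore outside $L$. Choose a context $S$ that avoids $s$ and $\pi$. Its queue contains a pool $A\ni s$, and
$$f(S\cup A)\ge f(S+s)>f(S+\pi).$$
So step 4 does not return $C$.

**Heavy pools.** Let $N=[m]\setminus S^\star$, and define
$$f^+(S)=\max_{u\in N}f(S+u),\qquad\tau(S)=f^+(S)+\gamma.$$
The function $f^+$ is monotone with values in $[0,M]$. We claim that
$$f(S+s)\ge\tau(S)\qquad\text{for every }s\in S^\star\setminus S.\tag{4}$$
For $u\in N\setminus S$, the inequality $f(S+s)\ge f(S+u)+\gamma$ is (1). For $u\in N\cap S$, it follows from $f(S+s)\ge f((S\setminus\{u\})+s)\ge f(S)+\gamma$.

Call a node of the pool tree *heavy* if its score is at least $\tau(S)$. Ancestors of heavy nodes are heavy, so the search removes all heavy nodes before any other node.

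Suppose that each of the three trees has at most $n$ heavy nodes. By (4), every optimal arm is then listed in each context that avoids it. Hence $C=S^\star$. Every pool left in a queue has score below $\tau(S)$, and $\tau(S)\le f(S+\pi)$ when $\pi\notin S$. So the algorithm stops. It remains to count heavy nodes.

**Nodes with an optimal arm.** There are at most $\min\{2^d,K\}$ such nodes at depth $d$. An arm occurs in a node at depth $d\ge1$ only if another arm shares its first $d-1$ bits. This has probability at most $m2^{1-d}$. For every context, the expected number of these nodes is therefore at most
$$\sum_{d\ge0}\min\{2^d,\ K,\ Km2^{1-d}\}\le K\big(\log_2(m/K)+6\big).\tag{5}$$

**Heavy nodes without an optimal arm.** Given $S$, let $A_p$ be a $p$-sample of $N\setminus S$, and put
$$\mathcal U_S=\{A\subseteq N\setminus S:\ f(S\cup A)\ge\tau(S)\},\qquad\alpha_S(p)=\mathbb P(A_p\in\mathcal U_S\mid S).$$
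The sub-optimal arms with a given address of length $d$ form a $2^{-d}$-sample. So the conditional expected number of heavy nodes at depth $d$ with no optimal arm is at most $2^d\alpha_S(2^{-d})$. If $N\setminus S$ is empty there are no such nodes, and we assume otherwise.

Choose an integer $d_0$ with $27000\lambda\le2^{d_0}<54000\lambda$, and put $p_0=2^{-d_0}$. Define
$$b(S)=\mathbb P\big(f^+(S\cup A_{p_0})\ge f^+(S)+\gamma\ \big|\ S\big).$$
Sampling optimal arms as well could only increase $f^+$. Lemma 1 and Markov's inequality therefore give $\mathbb E\,b(S)\le3\lambda p_0\le1/9000$. Call $S$ *good* if $b(S)\le1/300$. A context fails to be good with probability at most $1/30$.

Let $S$ be good. For $j\in N\setminus S$ we have $f((S\cup A)+j)\le f^+(S\cup A)$. Hence, for all $p\le p_0$,
$$\mathbb P(A_p+j\in\mathcal U_S\mid S)\le b(S)\le1/300.$$
Repeated use of Lemma 2 gives $\alpha_S(2^{-d})\le3^{-(d-d_0)}$ for $d\ge d_0$. Thus
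$$\sum_{d\ge0}2^d\alpha_S(2^{-d})\le2^{d_0}+2^{d_0}\sum_{k\ge0}(2/3)^k=4\cdot2^{d_0}.\tag{6}$$

**Total cost.** Let $H=O(\lambda+K\log(2m/K))$ be the sum of the bounds in (5) and (6). If $n\ge30H$, a given tree has more than $n$ heavy nodes with probability at most $1/30+1/30$. By a union bound over the three contexts, the iteration fails to stop with probability at most $1/5$.

Iterations use fresh randomness, and iteration $n$ costs $O(n)$ evaluations. The expected total is $O(H)\sum_{k\ge0}(2/5)^k=O(H)$. Step 1 bounds the total by $O(m)$ on every run. $\square$

## Appendix C: Proof of Theorem 2

Take a selector of cost $Q$, repeat it a constant number of times, and return the most frequent answer. Truncating the run gives an algorithm with $O(Q)$ evaluations in the worst case and any prescribed constant error. We can then fix its random bits. So it suffices to give a distribution of instances on which every deterministic algorithm with few evaluations errs with probability at least an absolute constant. The same reduction is used in Appendix D.

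**The counting term.** Choose $S^\star$ uniformly and let $f(S)=\gamma|S\cap S^\star|$. An algorithm with $q$ evaluations has at most $(K+1)^q$ possible outputs. Success probability $0.9$ requires $(K+1)^q\ge0.9\binom mK\ge0.9(m/K)^K$. This gives the second term.

**The margin term.** Let $n=\min\{\lfloor\lambda/4\rfloor,\,m-K+1\}$. Then $n\ge2$ and $n=\Omega(\min\{m,\lambda\})$. For $w\in\mathbb R^n$, define an additive function as follows:

- arm $i\le n$ has weight $\gamma(1+w_i)$;
- another $K-1$ arms have weight $5\gamma$;
- all remaining arms have weight zero.

Let $\varrho$ be the product density on $(-1,1)^n$ whose coordinate densities are proportional to $(1-x^2)^4$. Under $P_s$, the vector $w-3e_s$ has density $\varrho$. Arm $s$ then has weight in $(3\gamma,5\gamma)$, and the other arms of $[n]$ have weights in $(0,2\gamma)$. The function is monotone, has margin $\gamma$, and is at most $\gamma(2n+5K)\le M$. The hard distribution is $P_s$ with $s$ uniform in $[n]$.

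Fix a deterministic algorithm that makes at most $q\le\eta n$ evaluations on every $w\in\mathbb R^n$, where $\eta$ is a small constant. Let $\Pi=\Pi(w)$ be the orthogonal projection onto the span of the indicator vectors of its queries, restricted to $[n]$. When $\Pi_{ss}\le1/2$, define
$$v_s=0,\qquad v_i=\frac{\Pi_{is}}{1-\Pi_{ss}}\quad(i\ne s),\qquad\Phi_s(w)=w+3(e_s-v).$$
The vector $e_s-v=(I-\Pi)e_s/(1-\Pi_{ss})$ is orthogonal to every query. So the runs on $w$ and $\Phi_s(w)$ are identical.

The projection $\Pi$ takes finitely many values. On the set where it takes a given value, $\Phi_s$ is a translation that maps this set into itself. Hence $\Phi_s$ is injective and preserves Lebesgue measure on its domain. The density of $P_s$ at $\Phi_s(w)$ is $\varrho(w-3v)$, and we now compare this with $\varrho(w)$.

Let $w\sim\varrho$, and let $s$ be uniform and independent of $w$. Put $\psi(x)=-4\ln(1-x^2)$, $g_i=\psi'(w_i)$ and $d_i=1-|w_i|$. Then $|g_i|\le4/d_i$ and $\mathbb E\,d_i^{-4}=O(1)$. Define
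$$X=\sum_i\frac{\Pi_{is}^2}{d_i^2},\qquad Y=\sum_{i\ne s}\Pi_{is}g_i=(\Pi g)_s-\Pi_{ss}g_s.$$
We have $\sum_s\Pi_{is}^2=\Pi_{ii}$ and $\sum_i\Pi_{ii}^2\le\sum_i\Pi_{ii}\le q$. Therefore $\mathbb E\,\Pi_{ss}\le\eta$, and
$$\mathbb EX=\frac1n\,\mathbb E\sum_i\frac{\Pi_{ii}}{d_i^2}\le\frac1n\sqrt{q\cdot n\,\mathbb E\,d_1^{-4}}=O(\sqrt\eta),\qquad\mathbb EY^2\le\frac4n\,\mathbb E\|g\|^2=O(1).$$
Choose $\eta$ small and a constant $C_0$ large. Then, with probability at least $3/4$,
$$\Pi_{ss}\le1/2,\qquad X\le1/144,\qquad|Y|\le C_0.\tag{7}$$

On this event, $\sum_i(3v_i/d_i)^2\le36X\le1/4$. The segment from $w_i$ to $w_i-3v_i$ thus stays at distance at least $d_i/2$ from $\pm1$, and $\psi''\le32/d_i^2$ on it. Taylor's theorem gives
$$\ln\frac{\varrho(w)}{\varrho(w-3v)}\le3|\langle g,v\rangle|+16\sum_i(3v_i/d_i)^2\le6C_0+4.$$

For each $w$, the output is the optimal set of $P_s$ for at most one $s$. So with probability at least $3/4-1/n\ge1/4$, the event (7) holds and the output is wrong for $s$. Map these vectors $w$ through $\Phi_s$. The average error under the distributions $P_s$ is then at least $e^{-6C_0-4}/4$. This proves the first term. $\square$

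## Appendix D: Proof of Theorem 3

Rescale so that $M=1$. Consider a deterministic algorithm with $q\le c\lambda^2\ln m$ evaluations, where $c\le1$ is a small constant. Put
$$W=\lceil\lambda\rceil,\qquad R=\lceil3W\ln m\rceil,\qquad D=\lceil m^{11/14}\rceil.$$

**The instance.** Fix $K-1$ optimal arms, and choose the last one, $s$, uniformly among the other $n=m-K+1$ arms. Independently, draw the following:

- a uniform sign $a_i$ for each arm, defining $y(S)=\sum_{i\in S}a_i$;
- a *mark* at each integer, with probability $1/W$;
- a value $\xi_z\in[0,1]$ with density $2\sin^2(\pi x)$ at each marked integer $z$.

Let $z^-$ be the largest marked integer that is at most $z$. Define
$$h(y)=\frac1W\sum_{j=0}^{W-1}\xi_{(y+j)^-},\qquad f(S)=\tfrac12h(y(S))+2\gamma|S\cap S^\star|.$$
Since $2\gamma K\le1/2$, the function $f$ takes values in $[0,1]$. Also, $|h(y+1)-h(y)|\le1/W\le\gamma$, and an exchange moves $y(S)$ by at most two. So $f$ has margin $\gamma$ in every realization. An evaluation is equivalent to observing
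$$h(y(S))+4\gamma\mathbf 1\{s\in S\}.\tag{8}$$
It can be computed by *scanning* the integers downward from $y(S)+W-1$ to the first mark at or below $y(S)$.

**An auxiliary experiment.** Maintain a set $Z$ of revealed arms, initially empty. Call two queries *linked* if they agree outside $Z$. When query $S_t$ arrives, repeat the following as long as possible: find two of the queries so far that differ in between $1$ and $D$ arms outside $Z$, and add those arms to $Z$.

Each addition reduces the number of classes of linked queries, and each new query creates at most one class. Hence $|Z|\le qD$. After these additions, any two unlinked queries differ in more than $D$ arms outside $Z$.

Now scan for $S_t$, stopping after position $y(S_t)-R$ if necessary. At each position, proceed as follows.

- If an earlier query linked to $S_t$ scanned this position, copy its record. Use the earliest such query if there are several.
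- Otherwise, create a fresh record. It is marked with probability $1/W$. A marked record carries an *observation* $\xi+4\gamma\mathbf 1\{s\in S_t\}$, with a fresh $\xi$.

Answer with the average that defines $h$, using the observations in place of the values $\xi_z$. If the scan is cut off, answer zero.

For linked queries, the difference of their positions depends only on the signs in $Z$. The experiment can therefore be run without reading any other sign. Given its history, the signs outside $Z$ remain independent and uniform.

**Coupling.** Generate the marks and values of the real instance when they are first scanned. The auxiliary answers can then be coupled to equal (8) until one of three events occurs:

1. the arm $s$ enters $Z$;
2. a new query $S_t$ is unlinked to an earlier query $S_{t'}$, and $|y(S_t)-y(S_{t'})|\le R+W$;
3. a scan is cut off.

Indeed, before event 2, the scan of a new query overlaps only scans of linked queries. Before event 1, linked queries agree on whether they contain $s$, so every copied observation has the correct shift.

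A sum of more than $D$ independent signs has point probabilities at most $D^{-1/2}$. In the auxiliary experiment, event 2 therefore has probability at most
$$\frac{q^2(2R+2W+1)}{\sqrt D}=O(m^{-1/28}\ln^3m)=o(1).$$
If event 3 is the first to occur, the real instance has an unmarked interval $[y-R,y]$ with $|y|\le m$. This has probability at most $(2m+1)m^{-3}$.

Let $\hat s$ be the algorithm's guess for $s$. We have shown that
$$\mathbb P_{\rm real}(\hat s=s)\le\mathbb P_{\rm aux}\big(s\in Z\cup\{\hat s\}\big)+o(1).\tag{9}$$

**Information.** The scan for $S_t$ creates at most one observation at or below $y(S_t)$. Given the past, it creates at most one more in expectation above $y(S_t)$. So with probability at least $0.9$, the run creates at most $20q$ observations. Stop it if it would create more.

The arm $s$ enters the auxiliary experiment only through these observations. Each has density $p_0(x)$ or $p_1(x)=p_0(x-4\gamma)$, where $p_0$ is the density of $\xi$, extended by zero. With $\bar p=(p_0+p_1)/2$ and $j\in\{0,1\}$,
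$$\mathrm{KL}(p_j\|\bar p)\le\chi^2(p_j\|\bar p)=\int\frac{(p_0-p_1)^2}{2(p_0+p_1)}\le\int(\sqrt{p_0}-\sqrt{p_1})^2\le16\pi^2\gamma^2.$$
The last step uses that $\sqrt{p_0}$ is absolutely continuous on $\mathbb R$ and $\int|(\sqrt{p_0})'|^2=\pi^2$. By the chain rule, the mutual information between $s$ and the stopped history is at most $320\pi^2q\gamma^2\le320\pi^2c\ln m$.

The list $Z\cup\{\hat s\}$ has size at most $qD+1=O(m^{13/14}\ln m)$. For large $m$, Fano's inequality for lists shows that it contains $s$ with probability at most
$$\frac{320\pi^2c\ln m+\ln2}{\ln\big(n/(qD+1)\big)}\le\frac{320\pi^2c\ln m+\ln2}{(\ln m)/15}.$$
This is below $0.1$ when $c$ is small and $m$ is large. By (9), the algorithm succeeds with probability at most $0.2+o(1)$. $\square$

## Appendix E: Proof of Theorem 4

There are at most $T$ phases. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2mT)$, every completed phase satisfies
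$$|\hat\mu_i-\mu_i|\le\varepsilon_k/B\qquad\text{for all }i\in V.\tag{10}$$
We first work on this event.

**Comparisons.** An unlisted arm lies in a pool of score at most $f(S)+\varepsilon_k$. Hence
$$f(S+i)-\varepsilon_k\le v_i^S\le f(S+i)$$
for every $i\in V\setminus S$. Let $s\in V$ be optimal and $u\in V$ sub-optimal, and take a context that avoids both. Replace just the coordinates $s$ and $u$ of $\hat\mu$ by their true values. Assumptions 2 and 3 then give
$$v_s^S-v_u^S\ge\beta\Delta_{su}-3\varepsilon_k.$$
So $u$ never beats $s$, and $s$ beats $u$ whenever $\beta\Delta_{su}>6\varepsilon_k$.

By induction, $V$ contains exactly $K'$ optimal arms. An optimal arm is beaten by at most $K'-1$ arms, and a sub-optimal arm beats at most $|V|-K'-1$ arms. Thus all decisions are correct.

**Gaps of undecided arms.** Suppose that an optimal arm $s$ and a sub-optimal arm $u$ both remain undecided after phase $k$. Then $s$ failed to beat some sub-optimal arm $u'$, and some optimal arm $s'$ failed to beat $u$. Therefore
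$$\Delta_{su'}\le6\varepsilon_k/\beta,\qquad\Delta_u\le\Delta_{s'u}\le6\varepsilon_k/\beta.\tag{11}$$
We claim that
$$\Delta_{su}\le12\varepsilon_k/\beta.\tag{12}$$
This is immediate if $u'=u$ or $s'=s$. Otherwise, consider the path $s\to u'\to s'\to u$ and any $K$-set that contains $s$ but not $u$.

The replacement of $s$ by $u$ can be carried out by making one exchange along each edge of this path, in a suitable order. To do so, take the last path vertex that lies in the set and move it along the path to the end. Then repeat on the part of the path that ends at the vacated vertex. The three exchanges lower the reward by at most $\Delta_{su'}$, $0$ and $\Delta_{s'u}$, respectively. This proves (12).

**Regret.** In a round of phase $k$, pair the sub-optimal arms played with the optimal arms omitted. All of them are undecided. Exchanging the pairs one at a time and using (12) for phase $k-1$ shows that each play of a sub-optimal arm costs at most $24\varepsilon_k/\beta$. By (11), arm $u$ is played in phase $k$ only if $\varepsilon_k\ge\beta\Delta_u/12$. Both statements also hold for $k=1$, since $\varepsilon_1=M/2$.

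An undecided arm is played at most $n_k+1$ times in a phase. So arm $u$ contributes at most
$$\sum_{k:\ \varepsilon_k\ge\beta\Delta_u/12}\Big(\frac{B^2\ln(2mT)}{\varepsilon_k^2}+2\Big)\frac{24\varepsilon_k}\beta\le\frac{576B^2\ln(2mT)}{\beta^2\Delta_u}+\frac{48M}\beta.$$
After the phases end, the algorithm plays $S^\star$. Failure of (10) adds at most $M$ to the expected regret. This proves the regret bound.

**Evaluations.** Condition on the history before step 3 of phase $k$. A search removes only nodes of score above $f(S)+\varepsilon_k$. By Lemma 1 and Markov's inequality, the expected number of these at each depth is at most $3M/\varepsilon_k$.

The expected number of all nodes at depth $d$ is at most $\min\{m,2m^22^{-d}\}$, because the parent of a node contains two arms with a common prefix. Summing over depths, the phase costs $O(\min\{M/\varepsilon_k,m\}\log m)$ evaluations in expectation.

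As long as (10) has held, phase $k$ starts only if $\varepsilon_k\ge\gamma/12$. The costs of these phases form a geometric series with sum $O((M/\gamma)\log m)$. The phases after a failure add at most $(2mT)^{-1}\cdot O(Tm\log m)=O(\log m)$ in expectation. $\square$
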